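\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Safe}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\state}{\mathrm{x}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Robust Control Barrier--Value Functions on an Infinite Horizon:\\
Uniqueness for All but Countably Many Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends the Hamilton-Jacobi characterization of the Robust Control Barrier-Value Function (CBVF) to an infinite horizon. Choi et al.\ proved that the finite-horizon CBVF with a linear decay rate is Lipschitz and is the unique viscosity solution of a variational inequality. On an infinite horizon, both continuity and uniqueness can fail. We consider Lipschitz dynamics with compact input sets, a Lipschitz constraint function, and any extended class $\mathcal K$ decay rate. A margin $c\ge0$ tightens the constraint by $c$ and adds a disturbance of radius proportional to $c$. We prove that, for all but countably many $c$, the infinite-horizon CBVF is the unique upper semicontinuous viscosity solution of the stationary variational inequality whose lower envelope is uniformly positive on each viability kernel of larger margin. Its truncations are Lipschitz on average over $c$, with a sharp constant independent of the decay rate. For almost every $c$, it is differentiable almost everywhere on the set where it is finite. The exceptional margins can be dense. On finite horizons, we determine exactly which decay rates always give a continuous unique solution, and which always give one that is locally Lipschitz where finite.
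\end{abstract}

\section{Introduction}

\subsection{Motivation \& Related Work}

Hamilton-Jacobi (HJ) reachability computes the largest set from which a state constraint can be enforced against disturbances \cite{mitchell}. A Control Barrier Function (CBF) limits how fast the state may approach the boundary of a safe set, and so yields a convenient safety filter \cite{ames}. Choi, Lee, Sreenath, Tomlin, and Herbert \cite{choi} combined the two in the Robust Control Barrier-Value Function (CBVF). Their main result \cite[Th.~3]{choi} concerns a finite horizon and a linear decay rate $\alpha(r)=\gamma r$. It says that the CBVF is Lipschitz and is the unique viscosity solution of a variational inequality, the CBVF-VI.

The closest later result that we know of is due to Hirsch, Fisac, and Herbert \cite[Th.~1]{hirsch}. They prove continuity and uniqueness for locally Lipschitz class $\mathcal K$ rates, for systems without disturbance and nonnegative target functions. Their horizon is also finite, and they leave the long-horizon limit as future work \cite[Rem.~6]{hirsch}.

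That limit is the object needed for a time-invariant filter. The difficulty is that the term $\alpha(B)$ in the CBVF-VI has the sign opposite to a discount, so the contraction available for discounted safety values \cite{akametalu} is lost. The infinite-horizon CBVF is listed in \cite[Table~1]{forward} as possibly unbounded and discontinuous, with an equation that can have several solutions. Recent work avoids it by passing to forward reachability \cite{forward}, by computing with rate zero \cite{tonkens}, or by freezing a finite-horizon CBVF at an empirically chosen time \cite{hess}. A growing exponential weight is also used, for stabilization, in \cite{gong}.

We show that the term $\alpha(B)$ is in fact a source of uniqueness. The threshold that the constraint function must exceed decays to zero. After a long time, therefore, only the sign of a solution on the safe set matters, and its size is forgotten.

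Several of our tools are borrowed. Representing a discontinuous value as a level set in one more dimension follows \cite{giga,altarovici}. Bracketing discontinuous solutions between extremal ones goes back to \cite{perthame}. The link between uniqueness and the absence of a gap between nested sets, which can occur at only countably many levels, is familiar from front propagation \cite{bss}. Absorbing a translation of the state into an extra disturbance is a form of Krylov's shaking of coefficients \cite{krylov}.

\subsection{Paper Organization and Contributions}

Sec.~\ref{sec:background} fixes the setting: Lipschitz dynamics, a Lipschitz target function, and compact input sets.

In Sec.~\ref{sec:finite} we define the CBVF for an arbitrary extended class $\mathcal K$ rate, with disturbances and targets of either sign. Theorem~\ref{th:finite} gives the exact conditions on $\alpha$ for finite-horizon continuity and for Lipschitz continuity. Both are strictly weaker than the local Lipschitz condition of \cite{hirsch}.

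Sec.~\ref{sec:infinite} contains the main result, Theorem~\ref{th:main}. We embed the problem in a family indexed by a margin $c\ge0$, which tightens the constraint and enlarges the disturbance. The infinite-horizon CBVF (a) is the largest solution of the stationary CBVF-VI for every $c$, (b) is the only upper semicontinuous solution satisfying a positivity condition, for all but countably many $c$, and (c) satisfies a Lipschitz estimate on average over $c$.

In Sec.~\ref{sec:nomargin} we prove two uniqueness results that need no margin. One is for linear systems with concave targets, and the other is for all but countably many linear rates. In Sec.~\ref{sec:examples} we show that, in general, neither the countable exceptional set nor the averaging can be removed.

\section{Background}\label{sec:background}

\subsection{Problem Formulation}

We study the system
\begin{equation}\label{eq:system}
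\dot\state(s)=f(\state(s),u(s),d(s)),\quad s\in[t,0],\qquad \state(t)=x\in\R^n .
\end{equation}
The inputs take values in nonempty compact subsets $U$ and $D$ of Euclidean spaces. The map $f$ is continuous, and is $L_f$-Lipschitz in the state. The constraint set is $\LL=\{l\ge0\}$, where the target function $l:\R^n\to\R$ is $L_l$-Lipschitz. We take $L_f,L_l>0$. These assumptions hold throughout. Neither $f$ nor $l$ has to be bounded, and $U,D$ need not be convex.

Let $\UU_t$ be the set of measurable controls on $[t,0]$, and let $\Xi_t$ be the set of nonanticipative disturbance strategies \cite{evans}. The Hamiltonian
\[
H(x,p):=\max_{u\in U}\min_{d\in D}\,p\cdot f(x,u,d)
\]
is positively homogeneous in $p$. For some constant $C_f$, it satisfies
\begin{equation}\label{eq:H}
|H(x,p)-H(y,p)|\le L_f|x-y||p|,\qquad |H(x,p)-H(x,q)|\le C_f(1+|x|)|p-q|.
\end{equation}

\subsection{Hamilton-Jacobi Reachability and the CBVF}

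For $\gamma\ge0$, the CBVF of \cite{choi} is
\begin{equation}\label{eq:old}
B_\gamma(x,t)=\inf_{\xi\in\Xi_t}\sup_{u\in\UU_t}\min_{s\in[t,0]}e^{\gamma(s-t)}l(\state(s)),
\end{equation}
where $\state$ solves \eqref{eq:system} with $d=\xi[u]$. The case $\gamma=0$ is the reachability value $V$. We call
\[
\Safe(t):=\{V(\cdot,t)\ge0\},\qquad \Safe_\infty:=\bigcap_{t\le0}\Safe(t)
\]
the viability kernels, and we write $V_\infty:=\lim_{t\to-\infty}V(\cdot,t)$. Thus $x\in\Safe(t)$ means that, against each strategy, the controller can make the constraint violation arbitrarily small. It can avoid any violation whenever the supremum in \eqref{eq:old} is attained.

\subsection{Decay Rates and Viscosity Solutions}

Throughout, $\alpha:\R\to\R$ is an extended class $\mathcal K$ function: it is continuous and strictly increasing, with $\alpha(0)=0$. Because $\alpha$ is increasing, the problem $\dot b=-\alpha(b)$, $b(0)=r$, has a unique forward solution $\beta(r,s)$, $s\ge0$. The map $r\mapsto\beta(r,s)$ is nondecreasing and $1$-Lipschitz. As $s\to\infty$, $\beta(r,s)$ tends monotonically to $0$.

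On $Q:=\R^n\times(-\infty,0]$, the CBVF-VI with rate $\alpha$ reads
\begin{equation}\label{eq:VI}
0=\min\bigl\{l(x)-B,\;D_tB+H(x,D_xB)+\alpha(B)\bigr\}.
\end{equation}
We use the usual notion of discontinuous viscosity solution \cite[Ch.~V]{bardi}, extended to allow the value $-\infty$. Let $B^*$ and $B_*$ denote the upper semicontinuous (u.s.c.) and lower semicontinuous (l.s.c.) envelopes of $B$. For a $C^1$ function $\phi$, put
\[
\Lambda_\phi:=D_t\phi+H(x,D_x\phi)+\alpha(\phi).
\]
We say that $\phi$ touches a function from above (below) at a point if the two agree at that point and $\phi$ is at least as large (small) nearby.

\begin{definition}\label{def:viscosity}
A u.s.c.\ function $w:Q\to[-\infty,\infty)$ is a \emph{subsolution} of \eqref{eq:VI} if $w\le l$, and $\Lambda_\phi\ge0$ at every point with $t<0$ at which $\phi$ touches $w$ from above.

An l.s.c.\ function $v:Q\to\R$ is a \emph{supersolution} if $\Lambda_\phi\le0$ at every point with $t<0$ and $v<l$ at which $\phi$ touches $v$ from below. An l.s.c.\ function that takes the value $-\infty$ is a supersolution if it is a pointwise infimum of real-valued supersolutions.

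A function $B:Q\to[-\infty,\infty)$ is a \emph{solution} if $B^*$ is a subsolution and $B_*$ is a supersolution. It has \emph{terminal value} $l$ if $B_*(\cdot,0)=l$.
\end{definition}

For continuous real-valued functions this is the standard definition.

\section{Robust CBVF with a General Rate and Hamilton-Jacobi-based Verification}

\subsection{Finite horizon}\label{sec:finite}

The inequality $B_\gamma(x,t)\ge r$ says that the controller can keep $l$ above the curve $re^{-\gamma(s-t)}$, up to an arbitrarily small error. This description makes sense for every rate.

\begin{definition}\label{def:cbvf}
For $(x,t)\in Q$ and $r\in\R$, let
\[
\Psi(x,r,t):=\inf_{\xi\in\Xi_t}\sup_{u\in\UU_t}\min_{s\in[t,0]}\bigl[l(\state(s))-\beta(r,s-t)\bigr].
\]
The \emph{Robust CBVF with rate $\alpha$} is $B_\alpha(x,t):=\sup\{r:\Psi(x,r,t)\ge0\}$, with $\sup\emptyset=-\infty$.
\end{definition}

For $\alpha(r)=\gamma r$ this is \eqref{eq:old}. The function $\Psi$ is nonincreasing and $1$-Lipschitz in $r$. By Gronwall's inequality it is $L_le^{L_f|t|}$-Lipschitz in $x$. By time invariance, changing $t$ only changes the length of the interval over which the minimum is taken, so $\Psi$ is nondecreasing and locally Lipschitz in $t$. Consequently
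\begin{equation}\label{eq:level}
B_\alpha(x,t)\ge r\iff\Psi(x,r,t)\ge0 .
\end{equation}
Hence $B_\alpha$ is u.s.c., nondecreasing in $t$, and at most $l$. Taking $r=0$ gives $\{B_\alpha(\cdot,t)\ge0\}=\Safe(t)$.

\begin{proposition}[Dynamic programming]
For $t<t+h\le0$,
\begin{equation}\label{eq:dpp}
\Psi(x,r,t)=\inf_{\xi\in\Xi_t}\sup_{u\in\UU_t}\min\Bigl\{\min_{s\in[t,t+h]}\bigl[l(\state(s))-\beta(r,s-t)\bigr],\ \Psi\bigl(\state(t+h),\beta(r,h),t+h\bigr)\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $r$ and add a clock state with $\dot\sigma=1$, $\sigma(t)=0$. Since $\beta(r,h+s)=\beta(\beta(r,h),s)$, identity \eqref{eq:dpp} is the dynamic programming principle for the reachability value with the Lipschitz target $l(x)-\beta(r,\max\{\sigma,0\})$. That principle is \cite[Th.~2]{choi} with $\gamma=0$, whose proof does not use convexity of $U,D$. All trajectories involved stay in one compact set, so the data can be made bounded by modifying them outside it.
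\end{proof}

Two conditions on the rate govern the finite-horizon problem. The first is Osgood's condition:
\begin{gather}
\int_0^1\frac{dr}{\alpha(r)}=\int_{-1}^0\frac{dr}{|\alpha(r)|}=\infty,\tag{O}\label{eq:O}\\
\limsup_{r\to0}\frac{\alpha(r+\alpha(r))}{\alpha(r)}<\infty .\tag{L}\label{eq:L}
\end{gather}

\begin{theorem}\label{th:finite}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\alpha$, the function $B_\alpha$ is a solution of \eqref{eq:VI} with terminal value $l$, and it is the largest subsolution.
\item[(b)] If \eqref{eq:O} holds, then $B_\alpha:Q\to[-\infty,\infty)$ is continuous and is the only solution with terminal value $l$. If \eqref{eq:O} fails, then for $\dot x=-1$, $l(x)=x$, no solution with terminal value $l$ is continuous.
\item[(c)] If \eqref{eq:L} holds, then so does \eqref{eq:O}, and $B_\alpha$ is locally Lipschitz on the set where it is finite. If \eqref{eq:L} fails, this Lipschitz property fails for $\dot x=-1$, $l(x)=x$.
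\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{remark}
Every locally Lipschitz $\alpha$ satisfies \eqref{eq:L}. So does every $\alpha$ for which $\alpha(r)/r$ stays between two positive constants near $0$, however irregular it is. A rate equal to $r\log(1/|r|)$ near $0$ satisfies \eqref{eq:O} but not \eqref{eq:L}. For $\alpha(r)=\gamma r$ and bounded $f,l$, the constants in the proof of (c) are uniform on each strip $\R^n\times[-T,0]$. This recovers \cite[Th.~3]{choi} for $\gamma>0$.
\end{remark}

\subsection{Infinite horizon}\label{sec:infinite}

The \emph{infinite-horizon CBVF} is the monotone limit
\[
W(x):=\lim_{t\to-\infty}B_\alpha(x,t)\in[-\infty,\infty).
\]
It is u.s.c., and $\{W\ge0\}=\Safe_\infty$.

Fix $\lambda\ge0$. The problem with \emph{margin} $c\ge0$ has target $l-c$ and dynamics
\[
\dot\state=f(\state,u,d)+\lambda c\,e,\qquad |e|\le1,
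\]
where $e\in\R^n$ is an additional disturbance. This problem satisfies our standing assumptions, and its Hamiltonian is $H^c(x,p)=H(x,p)-\lambda c|p|$. We denote its CBVFs by $B^c_\alpha$ and $W^c$, and its infinite-horizon viability kernel by $\Safe^c=\{W^c\ge0\}$. The set $\Safe^c$ does not depend on $\alpha$. The original problem is $c=0$, and the choice $\lambda=0$ leaves the dynamics unchanged for all $c$.

The \emph{stationary CBVF-VI} is
\begin{equation}\label{eq:SVI}
0=\min\bigl\{l(x)-c-B(x),\;H^c(x,D_xB(x))+\alpha(B(x))\bigr\}.
\end{equation}
Its solutions are the time-independent solutions of \eqref{eq:VI} for margin $c$, and likewise for sub- and supersolutions. Some condition must replace the terminal value, since for example $B\equiv0$ is a solution whenever $l\ge c$. We only ask that states which are safe with room to spare receive a positive value.

\begin{definition}\label{def:admissible}
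A function $B:\R^n\to[-\infty,\infty)$ is \emph{admissible} for margin $c$ if
\[
\inf_{\Safe^{c'}}B_*>0\quad\text{for every }c'>c,
\]
where $\inf\emptyset=+\infty$.
\end{definition}

If $\LL$ is compact and $B$ is continuous, this just says that $B>0$ on $\bigcup_{c'>c}\Safe^{c'}$. No boundary values or growth rates are prescribed.

Put $W^{c+}:=\sup_{c'>c}W^{c'}$. Let $\Sigma$ be the set of margins $c\ge0$ at which the following statement fails:
\begin{equation}\label{eq:nogap}
(W^{c+})^*=W^c\ \text{everywhere}\quad\text{and}\quad W^{c+}=W^c\ \text{almost everywhere}.
\end{equation}
We write $[z]_a^b:=\min\{\max\{z,a\},b\}$. The next theorem is our main result.

\begin{theorem}\label{th:main}
Let $\alpha$ be any extended class $\mathcal K$ function and let $\lambda\ge0$.
\begin{enumerate}
\item[(a)] For every $c\ge0$, the function $W^c$ is a solution of \eqref{eq:SVI} and is its largest subsolution. Every admissible solution $B$ satisfies
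\[
W^{c+}\le B_*\le B^*\le W^c .
\]
\item[(b)] The set $\Sigma$ is at most countable. Let $c\notin\Sigma$. Then every admissible solution $B$ of \eqref{eq:SVI} satisfies $B^*=W^c$ everywhere and $B_*=W^c$ a.e. Moreover, let $B$ be any solution of the time-dependent CBVF-VI for margin $c$ such that $B_*(\cdot,0)$ is admissible. Then $B(x,t)\to W^c(x)$ as $t\to-\infty$, for a.e.\ $x$.
\end{enumerate}
If $\lambda>0$, the following also hold.
\begin{enumerate}
\item[(c)] For every $c\ge0$, both $W^c$ and $W^{c+}$ are admissible solutions of \eqref{eq:SVI}. In particular, for $c\notin\Sigma$, the CBVF $W^c$ is the unique u.s.c.\ admissible solution, and it is continuous at almost every point.
\item[(d)] Let $K:=\max\{L_l,L_f/\lambda\}$. For all real $a<b$ and all $x,y\in\R^n$,
\begin{equation}\label{eq:meanlip}
\int_0^\infty\Bigl|[W^c(x)]_a^b-[W^c(y)]_a^b\Bigr|\,dc\le K(b-a)|x-y| .
\end{equation}
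The same bound holds with $B_\alpha^c(\cdot,t)$ in place of $W^c$, for every $t\le0$. For a.e.\ $c$, the function $W^c$ is differentiable and satisfies \eqref{eq:SVI} in the classical sense at a.e.\ point where it is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in the Appendix.
\end{proof}

For $\lambda>0$, parts (a) and (c) give an exact criterion at every margin, including $c=0$. All admissible solutions have the same upper envelope if and only if $(W^{c+})^*=W^c$.

Part (a) with $c=0$ also settles the expectation in \cite[Rem.~6]{hirsch}. The limit of the CBVFs always satisfies the barrier inequality in the viscosity sense, and it is the largest u.s.c.\ function below $l$ that does so. It need not be continuous (Sec.~\ref{sec:jump}), as the definition of a viscosity CBF in \cite{hirsch} would require.

\begin{remark}
When $\lambda=0$, part (b) gives uniqueness, but we do not claim that an admissible solution always exists. One does exist, namely $W^c$, if either $W^c$ or $V_\infty$ is continuous. Indeed, Lemma~\ref{lem:shift} gives $W^c\ge c''-c$ on $\Safe^{c''}=\{V_\infty\ge c''\}$ for every $c''>c$. This suffices in the first case. In the second case, $\Safe^{c''}$ is a neighborhood of $\Safe^{c'}$ whenever $c<c''<c'$.
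\end{remark}

\begin{remark}
In \cite{choi}, Lipschitz continuity supplies the gradients used by the online quadratic program. Part (d) does the same for a time-invariant filter. For $\lambda>0$, a.e.\ $c$, and a.e.\ $x\in\Safe^c$, some $u\in U$ satisfies
\[
\min_{d\in D}D_xW^c(x)\cdot f(x,u,d)+\alpha(W^c(x))\ge\lambda c\,|D_xW^c(x)|\ge0 .
\]
This is pointwise feasibility only. We make no claim about the closed loop under the resulting, possibly discontinuous, feedback.
\end{remark}

\section{Uniqueness without a Margin}\label{sec:nomargin}

\subsection{Linear systems}

The following case covers the disturbed double integrator with a box constraint, provided that some state is safe with a positive margin.

\begin{proposition}\label{prop:linear}
Let $f(x,u,d)=Ax+g(u,d)$ and $\alpha(r)=\gamma r$ with $\gamma>0$. Suppose that $l$ is concave, $\LL$ is compact, and $\Safe^{\bar c}\neq\emptyset$ for some $\bar c>0$. Then $\Sigma\cap[0,\bar c)=\emptyset$. Moreover, each $W^c$ is concave, and hence locally Lipschitz in the interior of $\{W^c>-\infty\}$.
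\end{proposition}

\begin{proof}
Fix $c_0,c_1\ge0$ and $\theta\in(0,1)$. Put $c_\theta=(1-\theta)c_0+\theta c_1$ and
\[
w(x)=\sup\bigl\{(1-\theta)W^{c_0}(x_0)+\theta W^{c_1}(x_1):\ x=(1-\theta)x_0+\theta x_1\bigr\}.
\]
The concave function $l$ has a nonempty compact superlevel set, so all of its superlevel sets are compact. The same is then true of $W^{c_i}\le l$. Thus $w$ is u.s.c., and the supremum is attained when it is finite. Concavity of $l$ gives $w\le l-c_\theta$.

Suppose that a function with gradient $p$ touches $w$ from above at $x$, and let $x_0,x_1$ attain the supremum. Varying one $x_i$ at a time shows that $W^{c_i}$ is touched from above at $x_i$ by a function with the same gradient $p$. Hence $H^{c_i}(x_i,p)+\gamma W^{c_i}(x_i)\ge0$ for $i=0,1$. For fixed $p$, the expression $H^c(x,p)+\gamma r$ is affine in $(x,r,c)$. Averaging shows that $w$ is a subsolution for margin $c_\theta$, so $w\le W^{c_\theta}$ by Theorem~\ref{th:main}(a). That is, $W^c(x)$ is jointly concave in $(x,c)$.

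Now let $c<\bar c$ and $\bar x\in\Safe^{\bar c}$. Joint concavity gives
\[
W^{c+}\bigl((1-\theta)y+\theta\bar x\bigr)\ge(1-\theta)W^c(y)\qquad(y\in\R^n).
\]
Also $W^{c+}\le W^c$ by Lemma~\ref{lem:shift}. Letting $\theta\to0$ yields $(W^{c+})^*=W^c$. If $x$ is interior to the convex set $\{W^c>-\infty\}$, take $y=(x-\theta\bar x)/(1-\theta)$ and let $\theta\to0$ to get $W^{c+}(x)=W^c(x)$. The boundary of a convex set has measure zero, so \eqref{eq:nogap} holds.
\end{proof}

\subsection{Varying the rate}

For a nonlinear system, one can keep the dynamics and the target fixed and vary $\gamma$ instead. As in \cite{hirsch}, we take the target to be nonnegative here. A natural choice of the weight $\omega$ below is the distance to the complement of the safe set.

\begin{proposition}\label{prop:rate}
Let $l\ge0$ and $c=0$, and fix any function $\omega:\R^n\to[0,\infty)$. For all but countably many $\gamma>0$, equation \eqref{eq:SVI} with $\alpha(r)=\gamma r$ has at most one continuous solution $B$ such that $\mu\omega\le B\le\omega/\mu$ for some $\mu>0$.
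\end{proposition}

\begin{proof}
Let $B_1,B_2$ be such solutions for rates $\gamma_1<\gamma_2$, and choose $\mu>0$ with $\mu B_1\le B_2$. The function $k(t)=\mu/(\mu+e^{(\gamma_2-\gamma_1)t})$ satisfies $0<k<1$, $k(0)<\mu$, and $k'\ge-(\gamma_2-\gamma_1)k$. Since $B_1\ge0$ and $H$ is positively homogeneous,
\[
w(x,t)=k(t)B_1(x)-\epsilon e^{-\gamma_2t}
\]
is a subsolution of \eqref{eq:VI} for rate $\gamma_2$ and target $l-\epsilon$, for each $\epsilon>0$. Also $w(\cdot,0)<B_2$. Lemma~\ref{lem:comparison} gives $w\le B_2$. Letting $\epsilon\to0$ and then $t\to-\infty$, we obtain $B_1\le B_2$.

To each $\gamma$ with two distinct solutions, assign a point $x\in\mathbb Q^n$ at which they differ and a rational number strictly between their values at $x$. By the ordering just proved, different rates receive different pairs. There are only countably many pairs.
\end{proof}

Exceptional rates do occur. For $\dot x=-x$, $l=\omega=\max\{x,0\}$, and $\gamma=1$, every multiple $\mu l$ with $0<\mu\le1$ is a solution.

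\section{Examples}\label{sec:examples}

All three examples are scalar, with $U=[-1,1]$, no disturbance $d$, and $\lambda=1$. In the first two, $\alpha$ is arbitrary.

\subsection{Unstable System Example}\label{sec:jump}

Let $\dot x=x+u$ and $l(x)=2-|x|$. For $|x|\le1-c$ we have $H^c(x,p)=px+(1-c)|p|\ge0$ and $l(x)-c\ge1$. So the function equal to $l-c$ on this interval, and to $-\infty$ elsewhere, is a subsolution. From any $x\ne0$ with $|x|>1-c$, the disturbance $e=\operatorname{sign}x$ drives $|\state|$ to infinity, uniformly in the control. Therefore
\[
W^c(x)=l(x)-c\quad\text{if }|x|\le1-c,\qquad W^c(x)=-\infty\quad\text{if }|x|>\max\{1-c,0\}.
\]
Even the truncation $[W^c]_0^1$ jumps, for every $c\in[0,1)$. Thus \eqref{eq:meanlip} cannot be upgraded to continuity for almost every margin. For $x,y\in(0,1)$, $a=0$, and $b=1$, the integral in \eqref{eq:meanlip} equals $|x-y|$, and $K=1$. The estimate is therefore sharp.

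\subsection{Example with Dense Exceptional Margins}

Let $\dot x=u$, and let $(c_j)_{j\in\mathbb Z}$ be any sequence in $[0,1)$. Set $l=c_j$ on $[3j,3j+1]$ and $l(3j+2)=-1$, and interpolate linearly. These data satisfy all the assumptions of \cite{choi}.

Take $c=c_j$. Since $H^c=(1-c)|p|\ge0$, the function equal to $0$ on $[3j,3j+1]$ and to $-\infty$ elsewhere is a subsolution. Hence $W^c=0$ on that interval.

Now let $c'>c$, $r>-1$, and $x\in(3j-1,3j+2)$. If a trajectory from $x$ reaches an endpoint of this interval, then $l-c'-\beta\le-1-\min\{r,0\}<0$ at that moment. Otherwise, at the final time, $l-c'-\beta\le c-c'-\beta(r,|t|)$, which is negative for large $|t|$. So $W^{c+}\le-1$ on $(3j-1,3j+2)$.

The admissible solutions $W^c$ and $W^{c+}$ thus differ by at least $1$ on an interval. Uniqueness can therefore fail on any prescribed countable subset of $[0,1)$.

\subsection{Example with Rate Zero}

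Let $\dot x=u$ and $l(x)=1-|x|$, and delete the term $\alpha(B)$ from \eqref{eq:SVI}, as in standard reachability. For $c\in[0,1)$ and $0<\epsilon<1-c$, consider $B=\min\{l-c,\epsilon\}$. It is a subsolution because $H^c\ge0$. It is a supersolution because it is locally constant wherever $B<l-c$. It is admissible because $\Safe^{c'}\subset\{l\ge c'\}$. Uniqueness fails for every $c\in[0,1)$, so the decay term is essential to Theorem~\ref{th:main}.

\section{Conclusion}

For Lipschitz data and any extended class $\mathcal K$ rate, we have characterized the infinite-horizon CBVF by the stationary CBVF-VI and a positivity condition, for all but countably many margins on the constraint and the disturbance. The Lipschitz property survives on average over the margin, with a constant that does not grow with the horizon. On finite horizons, conditions \eqref{eq:O} and \eqref{eq:L} mark the exact range of rates for continuity and for local Lipschitz continuity. We have not addressed the speed of convergence as the horizon grows, or the closed-loop behavior of the time-invariant filter.

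\section*{Appendix}

We begin with a comparison lemma. It needs no Lipschitz condition on $\alpha$ because the data are strictly ordered. The proof is the doubling argument of \cite{cil}, applied after a change of scale that flattens positive differences.

\begin{lemma}\label{lem:comparison}
Let $l_1<l_2$ be continuous. Let $w$ be a subsolution of \eqref{eq:VI} with target $l_1$, and let $v$ be a supersolution with target $l_2$, for the same $H$ and $\alpha$. If $w(x,0)<v(x,0)$ wherever $w(x,0)$ is finite, then $w\le v$ on $Q$.
\end{lemma}

\begin{proof}
By Definition~\ref{def:viscosity} we may assume that $v$ is real-valued. Write $z=(x,t)$, and suppose that $w(\bar z)>v(\bar z)$. The function
\[
\rho(z)=\tfrac12\log(1+|x|^2)-(1+2C_f)t
\]
is nonnegative on $Q$ and has compact sublevel sets. By \eqref{eq:H}, for all $\eta>0$ and $p\in\R^n$,
\begin{equation}\label{eq:rho}
\eta D_t\rho+H(x,p+\eta D_x\rho)\le H(x,p)-\eta .
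\end{equation}
Fix $\eta>0$ with $\eta\rho(\bar z)\le1/4$, and let $Z=\{z\in Q:\eta\rho(z)\le1\}$. By compactness and semicontinuity, there are $\delta,N>0$ with these properties:
\begin{itemize}
\item $l_1-l_2\le-3\delta$ on $Z$, and $w-v\le-3\delta$ on $Z\cap\{t=0\}$;
\item $\alpha(w(z))-\alpha(v(z'))\le N$ whenever $z\in Z$, $z'\in Q$, $|z-z'|\le1$, and $w(z)$ is finite.
\end{itemize}
Let $\zeta(s)=\frac12+\frac1\pi\arctan\bigl(k(s+\delta)\bigr)$, with $\zeta(-\infty)=0$. Choose $k>0$ so large that $\zeta(0)>3/4$ and $N\zeta'\le\eta/2$ on $[0,\infty)$.

For $\epsilon\in(0,1)$, the u.s.c.\ function
\[
\zeta\bigl(w(z)-v(z')\bigr)-P_\epsilon(z,z'),\qquad P_\epsilon(z,z'):=\frac{|z-z'|^2}{2\epsilon}+\eta\rho(z),
\]
attains its maximum $M_\epsilon\in(1/2,1)$ over $Q\times Q$ at some $(z_\epsilon,z'_\epsilon)$. Since $M_\epsilon>1/2$, we have $z_\epsilon\in Z$, $|z_\epsilon-z_\epsilon'|^2\le\epsilon$, and
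\[
\Delta_\epsilon:=w(z_\epsilon)-v(z'_\epsilon)>-\delta .
\]
The quantity $M_\epsilon$ is monotone in $\epsilon$, and $M_{2\epsilon}-M_\epsilon\ge|z_\epsilon-z'_\epsilon|^2/(4\epsilon)$. Hence $|z_\epsilon-z'_\epsilon|^2/\epsilon\to0$ as $\epsilon\to0$.

Along a subsequence, both points converge to some $\hat z\in Z$. Semicontinuity gives $(w-v)(\hat z)\ge-\delta$, so $\hat t<0$. For small $\epsilon$ in this subsequence, both points therefore have negative time, and
\[
v(z'_\epsilon)<l_1(x_\epsilon)+\delta<l_2(x'_\epsilon).
\]
The function $v(z'_\epsilon)+\zeta^{-1}(M_\epsilon+P_\epsilon(\cdot,z'_\epsilon))$ touches $w$ from above at $z_\epsilon$. The function $w(z_\epsilon)-\zeta^{-1}(M_\epsilon+P_\epsilon(z_\epsilon,\cdot))$ touches $v$ from below at $z'_\epsilon$. Put $(p,q)=(z_\epsilon-z'_\epsilon)/\epsilon$ and $a=\zeta'(\Delta_\epsilon)>0$. Multiplying the two viscosity inequalities by $a$ gives
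\[
q+\eta D_t\rho+H\bigl(x_\epsilon,p+\eta D_x\rho(z_\epsilon)\bigr)+a\,\alpha(w(z_\epsilon))\ \ge\ 0\ \ge\ q+H(x'_\epsilon,p)+a\,\alpha(v(z'_\epsilon)).
\]
By \eqref{eq:H} and \eqref{eq:rho},
\[
\eta\le L_f\frac{|z_\epsilon-z'_\epsilon|^2}{\epsilon}+a\bigl[\alpha(w(z_\epsilon))-\alpha(v(z'_\epsilon))\bigr].
\]
The last term is nonpositive if $\Delta_\epsilon\le0$, and it is at most $\eta/2$ if $\Delta_\epsilon>0$. Letting $\epsilon\to0$ gives a contradiction.
\end{proof}

The next lemma adapts the verification argument of \cite{evans,choi} to semicontinuous values.

\begin{lemma}\label{lem:value}
Let $G$ be either $B_\alpha$ or $W$, the latter regarded as a time-independent function on $Q$.
\begin{enumerate}
\item[(i)] Given $r\in\R$ and $t_1<0$, put $b(t)=\beta(r,t-t_1)$ for $t\ge t_1$, and
\begin{equation}\label{eq:slice}
w(x,t)=\begin{cases}b(t)&\text{if }t\ge t_1\text{ and }G(x,t)\ge b(t),\\-\infty&\text{otherwise.}\end{cases}
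\end{equation}
Then $w$ is a subsolution of \eqref{eq:VI}.
\item[(ii)] For every constant $m\le0$, the function $\max\{G_*,m\}$ is a supersolution.
\item[(iii)] $G$ is a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $G$ is u.s.c., so is $w$, and $w\le G\le l$. Let $\phi$ touch $w$ from above at $(x_0,t_0)$, with $t_1\le t_0<0$. Then $G(x_0,t_0)\ge b(t_0)=\phi(x_0,t_0)$. Suppose that $\Lambda_\phi(x_0,t_0)=-3\theta<0$, and put $p=D_x\phi(x_0,t_0)$.

By compactness of $U$ and continuity of $f$, there is a Borel map $\bar d:U\to D$ with finitely many values such that
\[
p\cdot f(x_0,u,\bar d(u))\le H(x_0,p)+\theta\qquad(u\in U).
\]
The strategy $\xi[u](s)=\bar d(u(s))$ is nonanticipative. Take $h>0$ small, independently of the control. During $[t_0,t_0+h]$, every trajectory from $(x_0,t_0)$ under $\xi$ then stays in a fixed compact neighborhood on which $w\le\phi$, and satisfies
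\[
\frac{d}{ds}\bigl[\phi(\state(s),s)-b(s)\bigr]\le-\theta\quad\text{a.e.}
\]
Let $Z$ be the closure of the set of endpoints $\state(t_0+h)$. It is compact, and $w(\cdot,t_0+h)\le b(t_0+h)-\theta h$ on $Z$. By \eqref{eq:slice}, $G(\cdot,t_0+h)<b(t_0+h)$ on $Z$.

If $G=B_\alpha$, then by \eqref{eq:level} the continuous function $\Psi(\cdot,b(t_0+h),t')$ is negative on $Z$ for $t'=t_0+h$. If $G=W$, the same holds for some $t'\le0$. Indeed, the open sets $\{\Psi(\cdot,b(t_0+h),t')<0\}$ cover $Z$ and increase as $t'\downarrow-\infty$. In either case the maximum over $Z$ is negative. By \eqref{eq:dpp} and time invariance, $\Psi(x_0,b(t_0),t'-h)<0$. This contradicts $G(x_0,t_0)\ge b(t_0)$.

(ii) Let $\phi$ touch $v=\max\{G_*,m\}$ from below at $(x_0,t_0)$, where $t_0<0$ and $r_0:=v(x_0,t_0)<l(x_0)$. Suppose that $\Lambda_\phi(x_0,t_0)>0$. Let $\bar u$ attain the maximum in $H(x_0,D_x\phi(x_0,t_0))$.

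By continuity, there are $h,\theta>0$ and a neighborhood of $(x_0,r_0,t_0)$ with the following property. For every $(y,r,t)$ in it we have $t+h<0$, and every trajectory from $(y,t)$ under the constant control $\bar u$ satisfies, on $[t,t+h]$,
\[
l(\state(s))\ge\beta(r,s-t),\qquad v(\state(s),s)\ge\phi(\state(s),s),\qquad \frac{d}{ds}\bigl[\phi(\state(s),s)-\beta(r,s-t)\bigr]\ge\theta\ \text{ a.e.}
\]
Fix $r>r_0$ close enough to $r_0$ that, for all $(y,t)$ near $(x_0,t_0)$, the point $(y,r,t)$ lies in this neighborhood and $\phi(y,t)-r>-\theta h$. At the endpoint of each such trajectory,
\[
\max\{G,m\}\ge\phi>\beta(r,h)\ge\min\{r,0\}\ge m .
\]
Hence $G(\state(t+h),t+h)>\beta(r,h)$. Now \eqref{eq:level} and \eqref{eq:dpp} give $G(y,t)\ge r$; when $G=W$, apply them to every horizon. Thus $G_*(x_0,t_0)\ge r>r_0$, a contradiction.

(iii) Suppose that $t_0<0$ and $G(x_0,t_0)$ is finite. The function \eqref{eq:slice} with $t_1=t_0$ and $r=G(x_0,t_0)$ lies below $G$ and equals it at $(x_0,t_0)$. So (i) shows that $G$ is a subsolution. The function $G_*$ is the infimum of the supersolutions in (ii), and it agrees with one of them near any point where it is finite. It is therefore a supersolution.
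\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:finite}}]
Let $\underline B(x,t):=\sup\{r:\Psi(x,r,t)>0\}$. This function is l.s.c., $\underline B\le B_\alpha$, and $\underline B(\cdot,0)=l$.

(a) By Lemma~\ref{lem:value}, $B_\alpha$ is a solution. It has terminal value $l$ because $\underline B\le(B_\alpha)_*\le l$. The same holds for the CBVF of the target $l\pm\delta$, $\delta>0$, which equals $\sup\{r:\Psi\ge\mp\delta\}$.

Let $w$ be a subsolution. Lemma~\ref{lem:comparison} places $w$ below the CBVF of $l+\delta$. So $\Psi(x,w(x,t),t)\ge-\delta$ wherever $w$ is finite. Letting $\delta\to0$ gives $w\le B_\alpha$.

(b) Let $B$ be a solution with terminal value $l$. Lemma~\ref{lem:comparison} places the CBVF of $l-\delta$ below $B_*$. Together with (a), this gives, for every $\alpha$,
\begin{equation}\label{eq:finitesandwich}
\underline B\le B_*\le B^*\le B_\alpha .
\end{equation}
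Under \eqref{eq:O}, a curve $\beta(r,\cdot)$ with $r\neq0$ never reaches $0$, and
\begin{equation}\label{eq:time}
\int_{\beta(r,s)}^r\frac{d\tau}{\alpha(\tau)}=s .
\end{equation}
Hence $\beta(\cdot,s)$ is strictly increasing. For $r'<r$,
\begin{equation}\label{eq:strict}
\Psi(x,r',t)-\Psi(x,r,t)\ge\min_{0\le s\le|t|}\bigl[\beta(r,s)-\beta(r',s)\bigr]>0 .
\end{equation}
It follows that $\underline B=B_\alpha$. This proves continuity, and \eqref{eq:finitesandwich} gives uniqueness.

For the converse, take $\dot x=-1$ and $l(x)=x$. Choose $T>0$ with $|\alpha(\pm2T)|\le1$. For $|r|\le2T$, the map $s\mapsto s+\beta(r,s)$ is nondecreasing, so
\begin{equation}\label{eq:example}
\Psi(T+y,r,-T)=y-\beta(r,T).
\end{equation}
Also $|\beta(\pm2T,T)|\ge T$, so $B_\alpha(T+y,-T)$ is finite for $|y|<T$. If \eqref{eq:O} fails, then $\{r:\beta(r,T)=0\}$ is an interval $[r_-,r_+]\subset(-2T,2T)$ with $r_-<r_+$. By \eqref{eq:finitesandwich} and \eqref{eq:example}, every solution with terminal value $l$ satisfies $B(T+y,-T)\le r_-$ for $y<0$ and $B(T+y,-T)\ge r_+$ for $y>0$. It is therefore discontinuous.

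(c) Assume \eqref{eq:L} and fix $R,T>0$. The ratio in \eqref{eq:L} is bounded by some $C\ge1$ on $0<|r|\le R$. Let $0<|r|\le R$ and $0\le s\le1/C$, and suppose that $q:=\beta(r,s)\ne0$. The time needed to decay from $q+\alpha(q)$ to $q$ is
\[
\int_q^{q+\alpha(q)}\frac{d\tau}{\alpha(\tau)}\ge\frac{\alpha(q)}{\alpha(q+\alpha(q))}\ge\frac1C .
\]
Hence $|r|\le|q+\alpha(q)|$, and so $|\alpha(q)|\ge|\alpha(r)|/C$. By continuity, $\beta(r,\cdot)$ cannot reach $0$ on $[0,1/C]$. Iterating,
\[
\frac{\alpha(\beta(r,s))}{\alpha(r)}\ge\kappa:=C^{-\lceil CT\rceil}\qquad(0\le s\le T).
\]
In particular $0$ is never reached, which is \eqref{eq:O}. Differentiating \eqref{eq:time} gives $\partial_r\beta=\alpha(\beta)/\alpha(r)\ge\kappa$ for $0<|r|\le R$ and $s\le T$. So the left side of \eqref{eq:strict} is at least $\kappa(r-r')$ when $r,r'\in[-R,R]$ and $t\ge-T$.

Suppose that $r=B_\alpha(x,t)$ and $r'=B_\alpha(x',t')$ lie in $[-R,R]$, with $t,t'\ge-T$. Then $\Psi(x,r,t)=\Psi(x',r',t')=0$, and therefore
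\[
\kappa|r-r'|\le|\Psi(x,r',t)-\Psi(x',r',t')| .
\]
Since $\Psi$ is locally Lipschitz and $B_\alpha$ is continuous, $B_\alpha$ is locally Lipschitz where it is finite.

Conversely, suppose that $B_\alpha$ has this property for $\dot x=-1$, $l(x)=x$, and take $T$ as in \eqref{eq:example}. By the proof of (b), condition \eqref{eq:O} holds. Then $B_\alpha(T+\beta(r,T),-T)=r$ for small $|r|$. The Lipschitz property gives a constant $C$ with
\[
\frac{\alpha(\beta(r,T))}{\alpha(r)}=\partial_r\beta(r,T)\ge\frac1C
\]
for all small $r\ne0$. Take an integer $k\ge1/T$ and put $q=\beta(r,kT)$. Iteration gives $\alpha(r)/\alpha(q)\le C^k$. Moreover $|r|\ge|q|+kT|\alpha(q)|\ge|q+\alpha(q)|$. Hence $\alpha(q+\alpha(q))/\alpha(q)\le C^k$. Every small $q\neq0$ arises in this way, so \eqref{eq:L} holds.
\end{proof}

Theorem~\ref{th:main} rests on two more lemmas. The first trades margin for a displacement of the state.

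\begin{lemma}\label{lem:shift}
Let $0\le c\le c'$ and $y\in\R^n$ satisfy $L_f|y|\le\lambda(c'-c)$ and $\sigma:=c'-c-L_l|y|\ge0$. Then, for all $(x,t)\in Q$,
\[
B_\alpha^{c'}(x+y,t)+\sigma\le B^c_\alpha(x,t),\qquad W^{c'}(x+y)+\sigma\le W^c(x).
\]
In particular, $W^{c'}+(c'-c)\le W^c$.
\end{lemma}

\begin{proof}
We have $l(x+y)-c'+\sigma\le l(x)-c$ and $\alpha(r+\sigma)\ge\alpha(r)$. By \eqref{eq:H}, $H^c(x,p)\ge H^{c'}(x+y,p)$. So $B^{c'}_\alpha(\cdot+y,\cdot)+\sigma$ is a subsolution for margin $c$. Apply Theorem~\ref{th:finite}(a), and then let $t\to-\infty$.
\end{proof}

The second shows that the size of admissible terminal data is forgotten.

\begin{lemma}\label{lem:forget}
Let $v$ be a supersolution of \eqref{eq:VI} for margin $c$, with $v(\cdot,0)$ admissible. Then
\[
\liminf_{t\to-\infty}v(x,t)\ge W^{c+}(x)\qquad(x\in\R^n).
\]
\end{lemma}

\begin{proof}
Fix $x_0$, margins $c<c''<c'$, and a real number $r\le W^{c'}(x_0)$. By admissibility,
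\[
\mu:=\min\Bigl\{c'-c'',\ \inf_{\Safe^{c''}}v(\cdot,0)\Bigr\}>0 .
\]
For all sufficiently negative $t_1$ we have $|\beta(r,-t_1)|<\mu$. For such $t_1$, let $w$ be the function \eqref{eq:slice} built from $G=W^{c'}$, $r$, and $t_1$. By Lemma~\ref{lem:value}(i) and $H^{c'}\le H^c$, it is a subsolution for the Hamiltonian $H^c$ and the target $l-c'<l-c$.

Suppose that $w(x,0)$ is finite. Then $W^{c'}(x)\ge w(x,0)=\beta(r,-t_1)>-\mu$. Lemma~\ref{lem:shift} gives $W^{c''}(x)\ge0$, that is, $x\in\Safe^{c''}$. Hence $v(x,0)\ge\mu>w(x,0)$.

Lemma~\ref{lem:comparison} now yields $v(x_0,t_1)\ge w(x_0,t_1)=r$. Let $t_1\to-\infty$, and then take the supremum over $r$ and $c'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
(a) By Lemma~\ref{lem:value}, $W^c$ is a solution. By Theorem~\ref{th:finite}(a), a stationary subsolution lies below $B^c_\alpha(\cdot,t)$ for every $t$, and hence below $W^c$. If $B$ is an admissible solution, Lemma~\ref{lem:forget} with $v=B_*$ gives $B_*\ge W^{c+}$.

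(b) Put $F(x,c)=\arctan W^c(x)$, with $\arctan(-\infty)=-\pi/2$. This function is bounded, u.s.c.\ in $x$, and nonincreasing in $c$ by Lemma~\ref{lem:shift}. Let $O_1,O_2,\dots$ be a countable base of open balls of $\R^n$. The functions
\[
c\mapsto\sup_{x\in O_j}F(x,c)\quad(j\ge1),\qquad c\mapsto\int_{\R^n}F(x,c)\,e^{-|x|^2}dx
\]
are monotone. They are therefore all right-continuous outside one countable set.

Let $c$ lie outside this set. Then $\sup_{O_j}W^{c+}=\sup_{O_j}W^c$ for every $j$, so $(W^{c+})^*=(W^c)^*=W^c$. By monotone convergence, $\arctan W^{c+}$ and $\arctan W^c$ have the same weighted integral. Since $W^{c+}\le W^c$, they agree a.e. Thus \eqref{eq:nogap} holds, and $\Sigma$ is at most countable.

For $c\notin\Sigma$, the assertion about stationary solutions follows from (a) and \eqref{eq:nogap}. For a time-dependent solution $B$, Lemma~\ref{lem:forget} and Theorem~\ref{th:finite}(a) give
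\[
W^{c+}(x)\le\liminf_{t\to-\infty}B(x,t)\le\limsup_{t\to-\infty}B(x,t)\le W^c(x),
\]
and the two ends agree for a.e.\ $x$.

(c) Let $\lambda>0$ and $c<c''<c'$. Lemma~\ref{lem:shift} applies to the pair $c'',c'$ for all small $y$, and it gives
\[
(W^{c''})_*\ge W^{c'}+(c'-c'').
\]
Hence $W^{c+}=\sup_{c''>c}(W^{c''})_*$ is l.s.c., and $W^{c+}\ge c'-c$ on $\Safe^{c'}$. So $W^{c+}$ is admissible, and so is the larger function $W^c$.

It remains to show that $W^{c+}$ is a solution. We use two standard facts \cite[Lemma~4.2 and Sec.~6]{cil}. First, the upper envelope of a supremum of subsolutions is a subsolution. Second, a finite increasing limit of l.s.c.\ supersolutions of locally uniformly convergent equations is a supersolution of the limit equation.

Each $W^{c'}$ with $c'>c$ is a subsolution for margin $c$, so $(W^{c+})^*$ is one too. For $m\le0$, the function $\max\{(W^{c'})_*,m\}$ is a supersolution for margin $c'$ by Lemma~\ref{lem:value}(ii). As $c'\downarrow c$, it increases to $\max\{W^{c+},m\}$, which is therefore a supersolution for margin $c$. As in Lemma~\ref{lem:value}(iii), $W^{c+}$ is then a supersolution. The remaining assertions of (c) follow from (b).

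(d) Put $h=K|x-y|$. Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:interlace}
W^{c+h}(x)\le W^c(y),\qquad W^{c+h}(y)\le W^c(x)\qquad(c\ge0).
\end{equation}
For real $r$, the set $I(x,r)=\{c\ge0:W^c(x)\ge r\}$ is either empty or an interval containing $0$. It is bounded because $W^c\le l-c$. By \eqref{eq:interlace}, the symmetric difference of $I(x,r)$ and $I(y,r)$ has length at most $h$. By Tonelli's theorem, the left side of \eqref{eq:meanlip} equals
\[
\int_a^b\bigl|I(x,r)\,\triangle\,I(y,r)\bigr|\,dr\le(b-a)h .
\]
The same argument applies to $B_\alpha^c(\cdot,t)$.

For differentiability, let $E$ be the set of pairs $(x,c)$ with $c>0$ for which there is an integer $k\ge1$ such that
\[
F(x,q)-F(x,q')\le k(q'-q)
\]
for all rationals $0\le q<c<q'$ with $q'-q<1/k$. Only rational margins enter $F$ here, so $E$ is a Borel set. It contains $(x,c)$ whenever the monotone function $F(x,\cdot)$ has a finite derivative at $c>0$. By Lebesgue's theorem on monotone functions and Fubini's theorem, for a.e.\ $c$ we have $(x,c)\in E$ for a.e.\ $x$.

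Let $(x,c)\in E$, and let $y\neq x$ be close to $x$. Choose rationals $q\in[c-2h,c-h]$ and $q'\in[c+h,c+2h]$. By \eqref{eq:interlace}, both $F(x,c)$ and $F(y,c)$ lie in $[F(x,q'),F(x,q)]$. Therefore
\[
|F(y,c)-F(x,c)|\le4kK|y-x| .
\]
Stepanov's theorem \cite[3.1.9]{federer} states that a real function $g$ on $\R^n$ is differentiable at a.e.\ point $x$ at which $\limsup_{y\to x}|g(y)-g(x)|/|y-x|<\infty$. So, for a.e.\ $c$, the function $F(\cdot,c)$ is differentiable a.e. Hence $W^c=\tan F(\cdot,c)$ is differentiable at a.e.\ point where it is finite.

At such a point $x$, there are $C^1$ functions with gradient $D_xW^c(x)$ that touch $W^c$ from above and from below. The latter also touches $\max\{(W^c)_*,m\}$ from below, for any $m<\min\{W^c(x),0\}$. Lemma~\ref{lem:value} then gives \eqref{eq:SVI} at $x$ in the classical sense.
\end{proof}

\end{document}
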